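# When Does Sampling Need More Than $k/\varepsilon^2$ Points? Alignment and Covariance Spectra in Distributional Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong $\varepsilon$-coresets for Euclidean $k$-means need $\tilde\Theta(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\})$ points in the worst case, while Hu, Huang and Xu recently proved that $\tilde O(k\varepsilon^{-2})$ uniform samples suffice for balanced isotropic Gaussian mixtures. We show that the near-linear bound needs neither isotropy nor Gaussianity. For every distribution or finite dataset with a given constant-factor clustering, sampling yields a strong coreset of size $\tilde O(k\mathcal A\varepsilon^{-2})$, where $\mathcal A\le\min\{d,\sqrt k\}$ measures how many clusters are elongated in a common direction. Clusters of arbitrary shapes in independent random orientations have $\mathcal A=O(\log k)$, in every dimension and wherever they are placed.

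We then determine, up to logarithms, the worst-case error of uniform sampling from equal-weight Gaussian mixtures for every covariance spectrum, dimension and sample size. The isotropic and worst-case rates are the two extremes of one formula, which also has a threshold at rank four. Finally, for spectra without a few dominant eigenvalues, we give matching lower bounds against all weighted subsets of the generated data.

## 1 Introduction

In Euclidean $k$-means, a set $C$ of at most $k$ centers is scored on a dataset $X\subset\mathbb R^d$ by
$$\mathsf{cost}(X,C)=\frac1{|X|}\sum_{p\in X}d^2(p,C),\qquad d(p,C)=\min_{c\in C}\|p-c\|.$$
A *strong $\varepsilon$-coreset* is a subset $S\subseteq X$ with weights $w_p\ge0$ such that $\mathsf{cost}(S,C)=\sum_{p\in S}w_pd^2(p,C)$ lies within a factor $1\pm\varepsilon$ of $\mathsf{cost}(X,C)$ for every query $C$.

The lower bound $\Omega(k\varepsilon^{-2})$ of [CLSS22] once looked like the right size. The true worst-case size is $\tilde\Theta(\min\{k^{3/2}\varepsilon^{-2},k\varepsilon^{-4}\})$ [CLSS22, CLS+22, HLW24, HHLX26, PSS26b]. Sampling nevertheless does very well on real data [SS22], so one would like to know which inputs pay the extra factor.

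Hu, Huang and Xu [HHX26] studied this for mixtures and found both extremes. Balanced isotropic Gaussian mixtures in dimension $d\ge\log k$ need only $\tilde O(k\varepsilon^{-2})$ uniform samples, whereas one family with a shared covariance of rank $O(\log k)$ needs the worst-case number. Their upper bound uses that offset directions are uniform on the sphere. For other cluster shapes it leaves only the worst-case rate.

> **Question.** *Which property of the clusters forces sampling to use more than $\tilde O(k\varepsilon^{-2})$ points, how many more are needed, and can another coreset construction do better?*

### 1.1 Our contributions

We write $\lessapprox$, $\gtrapprox$ and $\approx$ for comparisons up to factors polylogarithmic in the sample size. No hidden factor depends on $d$. The comparison condition (CC) says that the components form a constant-factor approximate clustering, and (T) is a radial tail bound. Both come from [HHX26] and are recalled in Section 2.

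**Arbitrary mixtures: only alignment costs extra.** Let $\omega_j(u)\in[0,1]$ be the width of component $j$ in the unit direction $u$, relative to its radius (Section 2.1). The *alignment* of a mixture $\mu$ is
$$\mathcal A_\mu=\max\Big\{1,\ \max_{J\subseteq[k],\,1\le|J|\le d}\min\{\kappa(J),\,k/|J|\}\Big\},\qquad \kappa(J)=\sup_{\|u\|=1}\sum_{j\in J}\omega_j(u)^2 .$$
It does not depend on the means, weights or scales of the components. Since $\kappa(J)\le|J|$, it is at most $\min\{d,\sqrt k\}$.

**Theorem 1.1 (Coreset size from alignment).** *Let $\mu$ be a mixture of $k$ arbitrary components that satisfies (CC). With probability at least $0.9$, sensitivity sampling of $\tilde O(k\mathcal A_\mu\varepsilon^{-2})$ points gives a strong $\varepsilon$-coreset for $\mu$. Under (T), so does uniform sampling of $\tilde O((k\zeta_\mu+\pi_{\min}^{-1})\mathcal A_\mu\varepsilon^{-2})$ points.*

Here $\pi_{\min}$ is the least component weight and $\zeta_\mu$ is the scale imbalance. Any finite dataset with a constant-factor clustering is such a mixture. Log-concave components with covariances $\Sigma_j$ satisfy
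$$\kappa(J)\lesssim\Big\|\sum_{j\in J}\Sigma_j/\operatorname{tr}\Sigma_j\Big\|_{\rm op}.\tag{1}$$
Thus $\mathcal A_\mu=O(1)$ whenever the covariances have bounded condition number, which includes the main theorem of [HHX26]. In fact no condition on the individual shapes is needed.

**Theorem 1.2 (Almost all orientations).** *Rotate each of $k$ arbitrary components about its mean by an independent Haar-random orthogonal matrix. With probability at least $1-100^{-d}$, the result has $\mathcal A_\mu\le16\ln(2000k)$. On this event, for every choice of means and weights satisfying (CC), sensitivity sampling gives strong $\varepsilon$-coresets of size $\tilde O(k\varepsilon^{-2})$.*

**Gaussian mixtures: the rate for every spectrum.** Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ sum to one. Let $\gamma_1\ge\gamma_2\ge\cdots$ list, with multiplicity, the numbers $\lambda_\ell16^{-i}$ for $\ell\in[d]$ and integers $i\ge0$. For $N\ge k$ put
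$$H_\lambda(N)=\max_{1\le h\le\log_2\min\{k,N/k\}}\min\Big\{d\gamma_h,\sqrt{2^h\gamma_h}\Big\},\qquad \mathcal E_\lambda(N)=\sqrt{\frac{k\,(1+H_\lambda(N))}{N}},$$
where an empty maximum is zero. Under (CC), the error $\mathsf{err}(S)$ of Section 2.2 equals the largest relative cost error of $S$ up to a constant factor.

**Theorem 1.3 (Uniform sampling for every spectrum).** *Let $N\ge k\ge2$ and $S\sim\mu^N$.*

*(a) If $\mu$ is an equal-weight mixture of log-concave components whose covariances have spectrum $\lambda$, then $\mathbb E\,\mathsf{err}(S)\lessapprox\mathcal E_\lambda(N)$.*

*(b) For every $\Sigma$ with spectrum $\lambda$ there are means such that $\mu=\frac1k\sum_j\mathcal N(a_j,\Sigma)$ satisfies (CC) and $\mathsf{err}(S)\gtrapprox\mathcal E_\lambda(N)$ with probability at least $0.9$.*

For example, $\rho$ equal nonzero eigenvalues give the following sample sizes.

| Rank | Samples for accuracy $\varepsilon$, up to logarithms |
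|---|---|
| $\rho\le4$ | $k\varepsilon^{-2}$ |
| fixed $\rho\ge5$, with $d\ge k$ | $\min\{k^{3/2-2/\rho}\varepsilon^{-2},\ k\varepsilon^{-4\rho/(\rho+4)}\}$ |
| $\rho\ge\log_2k$ | $k\varepsilon^{-2}\big(1+\min\{d/\rho,\ \sqrt{k/\rho},\ 1/(\rho\varepsilon^2)\}\big)$ |

The two extremes of [HHX26] correspond to $\rho=d$ and $\rho\asymp\log k$. A power law $\lambda_\ell\propto\ell^{-\beta}$ with fixed $0<\beta<1$ follows the last row with $\rho=d^{1-\beta}$.

**Different covariances: alignment is the exact overhead.** The first row shows that alignment in very few directions is harmless. When each direction is repeated $\log k$ times, Theorem 1.1 is tight for every family of covariances.

**Theorem 1.4 (Converse).** *Let $k\ge2$, and let $\Sigma_1,\dots,\Sigma_k$ be covariances of trace one on $\mathbb R^{d_0}$. Define $\mathcal A^*$ like $\mathcal A_\mu$, with $d_0$ in place of $d$ and $\|\sum_{j\in J}\Sigma_j\|_{\rm op}$ in place of $\kappa(J)$. Put $h_0=\lceil\log_2k\rceil$ and $\Sigma_j'=h_0^{-1}\Sigma_j^{\oplus h_0}\oplus0_{d_0+1}$. Draw $N\ge k^2$ uniform samples from $\frac1k\sum_j\mathcal N(a_j,\Sigma'_j)$.*

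*For all means, $\mathbb E\,\mathsf{err}(S)\lessapprox\sqrt{k\mathcal A^*/N}$. For some means satisfying (CC), $\mathsf{err}(S)\gtrapprox\sqrt{k\mathcal A^*/N}$ with probability at least $0.9$.*

**Flat spectra: no coreset beats uniform sampling.** The lower bounds of [HHX26] concern independent, equally weighted samples. The next one allows an algorithm to inspect a much larger dataset and to choose its points and weights.

**Theorem 1.5 (Lower bound for all coresets).** *For every $a\ge0$ there is $c_a$ such that the following holds. Let $L=\ln(eM)$ and $8\le k\le N\le M/(c_aL^{c_a})$. Let $\Sigma$ have trace one and spectrum $\lambda$ with $\lambda_{\lceil L^3\rceil}\ge L^{-a}\lambda_1$, and assume that $\lambda_d=0$ or $\Sigma=I_d/d$.*

*Then some mixture $\mu=\frac1k\sum_j\mathcal N(a_j,\Sigma)$ satisfies (CC) and, with probability at least $0.9$ over $X\sim\mu^M$, every $\varepsilon$-coreset of $X$ with at most $N$ points has $\varepsilon\ge\mathcal E_\lambda(N)/(c_aL^{c_a})$.*

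Appending one zero coordinate ensures $\lambda_d=0$. All our lower bounds choose the means adversarially. For spectra with a few dominant eigenvalues we determine the error of sampling, but not that of the best coreset.

### 1.2 Related work

**Beyond the worst case.** Bansal et al. [BCP+24] obtain size $\tilde O(k\varepsilon^{-2})$ for cost-stable inputs, and Carmel and Krauthgamer [CK26] analyze uniform sampling on separated ones. Those conditions restrict the positions of the clusters, which alignment ignores. Determinantal sampling improves the dependence on $\varepsilon$ in fixed dimension [CMRT26]. Approximation-preserving coresets [PSS26a] relax the guarantee.

**Earlier ideas used here.** Sensitivity sampling is from [LS10, FL11]. Chaining over costs centered at the cluster means follows [CLS+22, HLW24, BCP+24, HHX26], and our flat centers develop the base-shift decomposition of [HHX26]. We also use the perceptron argument [Nov62], sample compression [LW86] and ball growing [Awe85].

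Section 5 uses Minty's parametrization [Min62] in the manner of Dudley's polytope approximation [Dud74]. The threshold at rank four reflects the entropy of convex functions [Bro76]. Shared centers, opposite queries and pseudorandom signs along a common direction come from [HLW24, HHLX26]. The use of even and odd cells comes from [HHX26].

## 2 Preliminaries

Until Section 7, $N\ge\max\{k,2\}$ is the sample size, $n=N/k$ and $L=\ln(eN)$. The symbol $\lesssim$ hides constants, and $\lessapprox$ hides a factor $O(L^{O(1)})$.

### 2.1 Mixture model and parameters

Let $\mu=\sum_{j\le k}\pi_j\mu_j$ with all $\pi_j>0$. A point $p$ carries its label $j=j(p)$, and its offset from the mean $a_j$ is $x_p=p-a_j$. Put
$$r_j^2=\mathbb E_{\mu_j}\|x_p\|^2<\infty,\qquad V=\sum_j\pi_jr_j^2>0,\qquad \zeta_\mu=\max_jr_j^2/V.$$
Let $\hat x_p=x_p/(\|x_p\|^2+r_j^2)^{1/2}$, with $0/0=0$. The *width* is the Orlicz seminorm
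$$\omega_j(u)=\inf\big\{s>0:\ \mathbb E_{\mu_j}\exp(|\langle u,\hat x_p\rangle|/s)\le e\big\}.$$
It satisfies $\omega_j(u)\le\|u\|$ and $\Pr_{\mu_j}[|\langle u,\hat x_p\rangle|>\theta\omega_j(u)]\le e^{1-\theta}$.

### 2.2 Samples and errors

Put
$$R_p^2=\|x_p\|^2+r_j^2+\frac V{k\pi_j},\qquad\text{so that}\quad \mathbb E_\mu R_p^2=3V.$$
*Sensitivity sampling* draws $N$ independent points with density $R_p^2/(3V)$ relative to $\mu$ and sets $w_p=3V/(NR_p^2)$. *Uniform sampling* draws from $\mu$ and sets $w_p=1/N$. With $\mathsf{cost}(\mu,C)=\mathbb E_\mu d^2(p,C)$, define
$$\Gamma(C)=V+\sum_j\pi_jd^2(a_j,C),\qquad \mathsf{err}(S)=\sup_C\frac{|\mathsf{cost}(S,C)-\mathsf{cost}(\mu,C)|}{\Gamma(C)}.$$
The bias-variance identity and the triangle inequality give $\mathsf{cost}(\mu,C)\le\Gamma(C)\le2\,\mathsf{cost}(\mu,C)+3V$.

### 2.3 Structural assumptions

* **(CC)** $V\lesssim\mathsf{cost}(\mu,C)$ for all $C$.
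* **(T)** $\Pr_{\mu_j}[\|x_p\|>\theta r_j]\le2\exp(-\Omega(\theta^{\vartheta}))$ for all $j$, all $\theta\ge1$ and a fixed $\vartheta>0$.

Our bounds on $\mathsf{err}$ do not use (CC). It serves only to turn them into relative errors. Fact A.1 gives both (T) and (1) for log-concave components.

By Jensen's inequality, $\mathbb E\,\mathsf{err}$ does not increase with the size of a uniform sample. So our upper bounds also apply to uniform subsamples of a generated dataset, as in [HHX26, Corollary 1.2].

## 3 Technical overview

### 3.1 Upper bounds: flat centers can be merged

Chaining reduces Theorem 1.1 to describing each query to accuracy $\alpha$ in $\tilde O(k\mathcal A_\mu\alpha^{-2})$ bits. Consider $m$ clusters of radius one at distance about $t$ from the query. Constant total cost forces $t^2\lesssim k/m$. Up to a term common to all centers, a center $c$ acts on cluster $j$ as $\beta_{cj}-2\langle c,x\rangle$. The slopes need only $\tilde O(\alpha^{-2})$ bits per center. The expensive part is the table of intercepts $\beta_{cj}$.

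If $\langle c,x\rangle$ is negligible throughout cluster $j$, then $c$ acts there as a constant, and all such constants can be replaced by their minimum. So $c$ needs an intercept only in the $s$ clusters that are wide in its direction. Their number satisfies $s\lessapprox\kappa\alpha^{-2}$. Alternatively, $c$ can be described outright in $\tilde O(\min\{d,t^2\alpha^{-2}\})$ bits, where $t^2\lesssim k/s$. The definition of $\mathcal A_\mu$ takes the best of these options.

For Theorem 1.3 we count the centers that matter to one cluster. At accuracy about $\sqrt{\gamma_h}$, at most $2^h$ do, apart from a few exceptional points.

### 3.2 Lower bounds: independently adjustable cells

We cut the leading coordinates into $2^h$ equally likely cells and serve each by one center, with margin about $\sqrt{\gamma_h}$. The means lie on a simplex, so each center has a separate intercept for each component, and the sampling errors of all cells add up.

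A deliberately chosen coreset can give every cell the right weight. For Theorem 1.5 we therefore combine queries into an oscillating test function whose phases are nearly independent across data points.

## 4 Proof of Theorems 1.1 and 1.2: upper bounds from alignment

### 4.1 Reduction to short descriptions

Put $f_C(p)=d^2(p,C)-d^2(a_j,C)$ and $D_p=\max\{R_p,d(a_j,C)\}$. Then $|f_C(p)|\le3R_pD_p$.

**Definition 4.1.** Let $\Phi\ge1$. A sample is *$\Phi$-compressible* if the following holds for each $b\in[1,N]$ and $\alpha\in[1/N,1]$. Every query with $bV\le\Gamma(C)<2bV$ has a description of $\lessapprox bk\Phi\alpha^{-2}$ bits, from which a decoder knowing $\mu,S,b,\alpha$ recovers each $f_C(p)$, $p\in S$, to within $O(\alpha R_pD_p)$.

**Lemma 4.2 (Chaining).** *Let $K=1$ for sensitivity sampling, and $K=\zeta_\mu+1/(k\pi_{\min})$ for uniform sampling under (T). If $N\ge kK$ and $S$ is $\Phi$-compressible with probability $1-O(N^{-4})$, then $\mathbb E\,\mathsf{err}(S)\lessapprox\sqrt{Kk\Phi/N}$.*

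**Lemma 4.3 (Description length).** *Under either sampling rule, $S$ is $\mathcal A_\mu$-compressible with probability $1-O(N^{-8})$.*

*Proof of Theorem 1.1.* The lemmas give $\mathbb E\,\mathsf{err}(S)\lessapprox\sqrt{Kk\mathcal A_\mu/N}$. Take $N=\tilde O(Kk\mathcal A_\mu\varepsilon^{-2})$ and apply Markov's inequality and (CC). ∎

### 4.2 Proof of Lemma 4.2: chaining

Let $W_j$ be the sampled weight with label $j$, and put
$$K_S=\max_{p\in S}\frac{Nw_pR_p^2}V,\qquad Q=\max\Big\{\sum_p\frac{w_pR_p^2}V,\ \max_j\frac{W_j}{\pi_j}\Big\}\le kK_S.$$
For sensitivity sampling $K_S=3$. For uniform sampling, (T) gives $(\mathbb EK_S^2)^{1/2}\lessapprox K$.

Each $W_j/\pi_j$ has mean one and is a sum of independent terms in $[0,3kK/N]$. Bernstein's inequality gives $\mathbb E\max_j|W_j/\pi_j-1|\lessapprox\sqrt{kK/N}$, and hence $\mathbb EQ\lessapprox1$. This bounds the error caused by the terms $d^2(a_j,C)$. By symmetrization, it remains to bound
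$$\mathbb E\sup_C\frac{|\sum_p\epsilon_pw_pf_C(p)|}{\Gamma(C)}\tag{2}$$
for independent signs $\epsilon_p$. For every query,
$$\sum_pw_pD_p^2\le Q\,\Gamma(C),\qquad\sum_p(w_pR_pD_p)^2\le\frac{K_SQV\,\Gamma(C)}N.\tag{3}$$

The supremum in (2) is therefore at most $3Q\le3kK_S$. By Cauchy–Schwarz, incompressible samples contribute $\lessapprox kKN^{-2}$, and queries with $\Gamma(C)\ge NV$ contribute at most $3Q/\sqrt N$.

Now fix a compressible sample and a power of two $b\le N$. Telescope $f_C$ through its decoded versions at $\alpha=1,\frac12,\dots$, down to about $1/N$. By (3), each weighted increment at scale $\alpha$ has Euclidean norm $\lesssim\alpha V\sqrt{bK_SQ/N}$. The logarithm of the number of such increments is $\lessapprox bk\Phi\alpha^{-2}$. By Fact A.2, after division by $bV$, each scale contributes $\lessapprox\sqrt{K_SQk\Phi/N}$. The final remainder contributes $O(Q/N)$.

Sum over the $O(L^2)$ pairs $(b,\alpha)$ and use $\mathbb E\sqrt{K_SQ}\lessapprox\sqrt K$. ∎

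### 4.3 Proof of Lemma 4.3: describing a query

A *word* is $O(L)$ bits. We need two facts about inner products.

**Lemma 4.4 (Sparse approximation).** *Let $u,y_1,\dots,y_N$ have norm at most one, and let $\alpha\in(0,1]$. Some sum $v$ of at most $\alpha^{-2}$ terms $\pm\alpha y_i$ satisfies $\|v\|\le2$ and $|\langle u-v,y_i\rangle|\le\alpha$ for all $i$.*

*Proof.* Start from $v=0$. While some $i$ violates the bound, add $\alpha y_i$ with the sign of $\langle u-v,y_i\rangle$. Each step lowers $\|u-v\|^2$ by more than $\alpha^2$. ∎

**Lemma 4.5 (Directions chosen after sampling).** *Fix a map $y$ with $\|y(p)\|\le1$, and functions $\theta_p(v)$ that are positively homogeneous in $v$. Suppose that for each fixed $v$, one draw $p$ has $|\langle v,y(p)\rangle|>\theta_p(v)$ with probability at most $N^{-10}$.*

*Then the following holds with probability $1-O(N^{-8})$. For all $\|u\|\le1$ and $\alpha\in(0,1]$ there is $v$ with $\|v\|\le2$ such that all but at most $8\alpha^{-2}$ of the sample points with $|\langle u,y(p)\rangle|>\alpha$ have $\theta_p(v)>\alpha/2$.*

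*Proof.* Call $p$ exceptional for $v$ if $|\langle v,y(p)\rangle|>\theta_p(v)$. There are $(2N)^T$ signed sums of $T$ sampled vectors $y(p)$. For each, condition on the draws used. The probability that $T$ of the other draws are exceptional is at most $N^T\cdot N^{-10T}$. Summing over $T\ge1$ shows that, with the stated probability, every such sum has at most $2T$ exceptional points.

Take $v$ from Lemma 4.4 at accuracy $\alpha/2$, so that $T\le4\alpha^{-2}$. Each point in question has $|\langle v,y(p)\rangle|>\alpha/2$, and the claim follows. ∎

#### 4.3.1 Blocks and live centers

Fix $b,\alpha,C$ as in Definition 4.1. Since $\pi_jd^2(a_j,C)\le2bV$, we have $D_p\le\sqrt{2bk}\,R_p$. Round $R_p$ and $D_p$ up to powers of two $R$ and $D$, and put $t=D/R\le3N$. A *block* consists of the sample points with given $(R,D)$. Let $J$ be its set of labels.

If $t\ge2$, then $D_p=d(a_j,C)>tR_p/2$. In that case the label determines $D$, we have $R_p^2\le2NV/\pi_j$, and $\pi_jd^2(a_j,C)>t^2V/(4k)$. Hence
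$$\sum_{\text{blocks with ratio }t}|J|\le\frac{8bk}{t^2}\qquad(t\ge2).\tag{4}$$

Let $a(c)$ be a mean nearest to the center $c$. At scale $D$, call $c$ *snapped* if $\|c-a(c)\|\le D/N^3$, and *live* if $D/N^3<\|c-a(c)\|\le3D$. Let $C_D$ be the set of live centers. A center is live at $O(L)$ scales and there are $O(L)$ ratios, so
$$\sum_{\text{blocks}}|C_D|\lesssim kL^2.\tag{5}$$

The description starts with a header of $O(k)$ words.

* For each $j$, record $d^2(a_j,C)$ to within $\alpha V/(k\pi_j)$, and record $\max\{d(a_j,C),\sqrt{V/(k\pi_j)}\}$ rounded up to a power of two. This determines the blocks.
* For each $c$, record $a(c)$ and the number of occurring scales at which $c$ is snapped. This determines the snapped centers of each block.

A point of the block has $d(p,C)\le2D$. Its nearest center is therefore snapped or belongs to
$$C_j=\{c\in C_D:\|c-a_j\|\le3D\}.$$
Moving each snapped center to $a(c)$ changes $d^2(p,C)$ by $O(D^2/N^3)=O(\alpha RD)$. So it remains to perform the following task.

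> **Block task.** For each $p$ in the block, recover $\min_{c\in C'}\|p-c\|^2$ to within $O(\alpha RD)$, for some $C'$ with $C_{j(p)}\subseteq C'\subseteq C$.

An empty minimum is $+\infty$, and blocks without live centers need no bits. In the codes below, each recorded scalar has range at most $N^{O(1)}$ times its required precision, so it fits in a word.

#### 4.3.2 Two codes for a block

**Code I: one center at a time.** For a live center put $u=c-a(c)$. Then
$$\|p-c\|^2=\|p-a(c)\|^2+\|u\|^2-2\langle u,p-a(c)\rangle.$$
The decoder uses $c$ only for points with $\|p-a(c)\|\le7D$, which includes all points with $c\in C_j$. Record $a(c)$ and $\|u\|^2$. The inner products can be given to within $\alpha RD$ by Lemma 4.4 at accuracy $\alpha/(21t)$, or by a point of an $(\alpha R/7)$-net of the ball $\|u\|\le3D$. This takes
$$O\big(|C_D|\min\{d,\ t^2\alpha^{-2}\}\big)\text{ words}.\tag{6}$$

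The second code needs reference points shared by many components.

**Lemma 4.6 (Regions).** *The labels $j\in J$ with $C_j\neq\emptyset$ can be partitioned into regions $I$, each with a reference mean $o$, so that $\|a_j-o\|\lesssim LD$ for $j\in I$ and the sets $C_I=\bigcup_{j\in I}C_j$ satisfy $\sum_I|C_I|\le2|C_D|$.*

*Proof.* Let $o$ be the mean of an unassigned label, and let $I_i$ contain the unassigned labels with $\|a_j-o\|\le6Di$. The first $i\ge0$ with $|C_{I_{i+1}}|\le2|C_{I_i}|$ is at most $\log_2k$. Make $I_{i+1}$ a region and repeat. By the triangle inequality, no center of $C_{I_i}$ lies in $C_j$ for a label that is still unassigned. So the sets $C_{I_i}$ from different rounds are disjoint. ∎

Within a region, put $u_c=c-o$ for $c\in C_I$. Then $\|u_c\|\le U$ for a fixed $U\asymp LD$, and
$$\|p-c\|^2=\|p-o\|^2+\beta_{cj}-2\langle u_c,x_p\rangle,\qquad\beta_{cj}=\|u_c\|^2-2\langle u_c,a_j-o\rangle.\tag{7}$$

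**Code II: merging flat centers.** Call $c\in C_I$ *flat* on $j\in I$ if $|\langle u_c,x_p\rangle|\le\alpha RD$ for all points of the block with label $j$. Record the following.

* The regions and their reference means.
* For each region and each $c\in C_I$, all the products $\langle u_c,x_p\rangle$ to within $\alpha RD$. By Lemma 4.4 this takes $O(L^2\alpha^{-2})$ words.
* The label $j$ and the intercept $\beta_{cj}$, for each non-flat pair.
* For each $j$, the least $\beta_{cj}$ over the centers flat on $j$.

By (7), this performs the block task with $C'=C_I$. If each center is non-flat on at most $s$ labels of each region, the length is
$$\lessapprox|J|+|C_D|(\alpha^{-2}+s).\tag{8}$$

#### 4.3.3 Choosing the shorter code

Let $y(p)=x_p/R_p$ if $R_p^2\le2NV/\pi_j$, and $y(p)=0$ otherwise. Let $\theta_p(v)=13L\,\omega_j(v)$. Where $y(p)\ne0$, the sampling density relative to $\mu$ is at most $N/\pi_j$. Also $|\langle v,y(p)\rangle|\le|\langle v,\hat x_p\rangle|$. So a draw is exceptional with probability at most $kNe^{1-13L}\le N^{-10}$. We work on the event of Lemma 4.5.

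For $t=1$ use Code I. For $t\ge2$, let $s$ be the largest number of non-flat labels of a center in a region. If $s=0$, use Code II. Otherwise let $J'$ consist of $\min\{s,d\}$ of the non-flat labels of a center $c$ attaining $s$.

Each $j\in J'$ has a sample point with $|\langle u_c/U,y(p)\rangle|>\alpha':=\alpha D/U$. By Lemma 4.5 there is $v$ with $\|v\|\le2$ such that all but $8/\alpha'^2$ of these labels have $\omega_j(v)>\alpha'/(26L)$. Therefore
$$|J'|\lessapprox\alpha^{-2}\max\{1,\kappa(J')\}.$$
By (4), $t^2\le8bk/|J'|$. Since $|J'|\le d$, we obtain
$$\min\{s,d,t^2\alpha^{-2}\}\lessapprox b\,\alpha^{-2}\min\big\{\max\{1,\kappa(J')\},\,k/|J'|\big\}\le b\,\alpha^{-2}\mathcal A_\mu.$$
The shorter of (6) and (8) thus has length $\lessapprox|J|+|C_D|\,b\mathcal A_\mu\alpha^{-2}$. Summing with (4) and (5) proves Lemma 4.3. ∎

### 4.4 Proof of Theorem 1.2: random orientations

Fix a unit vector $u$. For the rotated component $j$, let $Z_j=\mathbb E_{\mu_j}\exp(d\langle u,\hat x_p\rangle^2/4)\ge1$. The even moments of a coordinate of a uniform unit vector are at most those of $\mathcal N(0,1/d)$. Averaging over the rotation therefore gives $\mathbb EZ_j\le\sqrt2$.

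Put $s^2=\frac4d(1+\ln Z_j)$. Jensen's inequality gives $\mathbb E_{\mu_j}\exp(\langle u,\hat x_p\rangle^2/s^2)\le e$. Since $|z|\le(1+z^2)/2$, it follows that $\omega_j(u)\le s$. By independence, for $|J|\le d$,
$$\mathbb E\exp\Big(\frac d4\sum_{j\in J}\omega_j(u)^2\Big)\le(e\sqrt2)^{|J|}\le4^d.$$
Take a union bound over at most $k^d$ sets $J$ and a $\frac12$-net of the sphere with at most $5^d$ points. Except with probability $100^{-d}$, all these sums are at most $4\ln(2000k)$. The square root of each sum is a seminorm in $u$, so passing from the net to the sphere at most doubles it. Hence $\kappa(J)\le16\ln(2000k)$, and Theorem 1.1 applies. ∎

## 5 Proof of Theorem 1.3(a): the upper bound for a given spectrum

Here $V=1$, $K=2$ and $R_p\ge1$. If $N<2k$, the claim follows from $\mathsf{err}(S)\le1+4Q$ and $\mathbb EQ\lessapprox1$, so assume $N\ge2k$. Put $h_*=\lfloor\log_2\min\{k,n\}\rfloor$, and let $c_0$ be a large constant.

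**Lemma 5.1 (Few centers per component).** *With probability $1-O(N^{-4})$, every block task can be performed in $\lessapprox|C_D|\alpha^{-2}+|J|2^h$ bits, provided that either $h=h_*+1$, or $h\le h_*$ and $\alpha\ge c_0L^4\sqrt{\gamma_h}$.*

*Proof of Theorem 1.3(a).* Take the least $h\ge1$ allowed by Lemma 5.1. Use Code I for $t=1$. For each $t\ge2$, use whichever of Code I and Lemma 5.1 is shorter in total. By (4) and (5), the length for one ratio $t$ is
$$\lessapprox bk\Big(\alpha^{-2}+\min\Big\{d,\frac{t^2}{\alpha^2},\frac{2^h}{t^2}\Big\}\Big)\le bk\alpha^{-2}\Big(1+\min\{d\alpha^2,\ \alpha2^{h/2}\}\Big).$$
If $h=1$, the last minimum is $O(1)$. Otherwise $\alpha\lessapprox\sqrt{\gamma_{h-1}}$, so it is $\lessapprox H_\lambda(N)$. Apply Lemma 4.2 with $\Phi=1+H_\lambda(N)$. ∎

*Proof of Lemma 5.1.* Write each offset in an eigenbasis of its own component. By Chernoff's inequality and Fact A.1, we may assume that each component has $O(nL)$ samples and that $|x_{p,\ell}|\lesssim L\sqrt{\lambda_\ell}$ for all $p$ and $\ell\le h_*$.

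For $h=h_*+1$ we have $2^h\ge\min\{k,n\}$. Either list the values at all points, or use (8) with $s\le|J|$ and $|C_D|\le k$.

Now let $h\le h_*$, and put $h_\ell=\#\{i\ge0:\lambda_\ell16^{-i}>\gamma_h\}$. Then $\sum_\ell h_\ell<h$ and $\lambda_\ell\le16^{h_\ell}\gamma_h$. Split $x_p=x'_p+x''_p$, where $x'_p$ contains the fewer than $h$ coordinates with $h_\ell\ge1$. We record the regions of Lemma 4.6 and use (7).

*Small eigenvalues.* The covariance of $x_p''$ has norm at most $\gamma_h$. By Fact A.1, Lemma 4.5 applies with $y(p)=x''_p/R_p$ and $\theta_p(v)=O(L)\sqrt{\gamma_h}\|v\|$. Take a union bound over $h$. Since $\alpha\ge c_0L^4\sqrt{\gamma_h}$, each $c\in C_I$ has only $O(L^2\alpha^{-2})$ points with $|\langle u_c,x_p''\rangle|>\alpha RD$. List these points and their values, in $\lessapprox|C_D|\alpha^{-2}$ bits. For all other points we may replace $x_p$ by $x_p'$ in (7).

*Large eigenvalues.* Fix a label $j$. Let $c(p)$ minimize $\beta_{cj}-2\langle u_c,x'_p\rangle$ over $C_I$, and let $g_p$ consist of the leading coordinates of $u_{c(p)}/U$. Define
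$$z_{p,\ell}=\lambda_\ell^{-1/4}x_{p,\ell}+\lambda_\ell^{1/4}g_{p,\ell},\qquad\text{so that}\quad|z_{p,\ell}|\lesssim L2^{h_\ell}\gamma_h^{1/4}.$$
Cut the range of coordinate $\ell$ into $2^{h_\ell}$ equal parts. This gives at most $2^h$ boxes, each of squared diameter $O(L^3\sqrt{\gamma_h})$.

Suppose $z_p$ and $z_{p'}$ share a box. The loss from using $c(p')$ at $p$ and the loss from using $c(p)$ at $p'$ are both nonnegative. By $4ab\le(a+b)^2$, their sum is
$$2U\langle g_p-g_{p'},\,x'_p-x'_{p'}\rangle\le\tfrac U2\|z_p-z_{p'}\|^2\lesssim DL^4\sqrt{\gamma_h}\lesssim\alpha RD.$$
So one center per occupied box suffices for this label. We record its intercept and leading coordinates in $O(h)$ words. ∎

## 6 Proof of Theorems 1.3(b) and 1.4: lower bounds for sampling

In Sections 6 and 7, all components are Gaussian with weight $1/k$ and trace one.

### 6.1 The construction

The parameters are as follows.

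* Integers $r\lesssim L^2$ and $h_1,\dots,h_r\ge0$, with $q=2^{h_1+\dots+h_r}\ge2$.
* An integer $m\in[1,q]$ with $r+m<d$, and $\gamma\in(0,1]$ with $m^2\gamma\le q$.
* Scales $s_\ell\in[4^{h_\ell-1}\sqrt\gamma,\,1]$ for $\ell\le r$.
* Integers $G\le G'$ with $k\lesssim Gq\le k/4$ and $G'm\le k/4$.

Put $B=L^3$, $t=\sqrt{q/m}$ and $\tau=B\sqrt{m\gamma}\le Bt$. Section 7 also uses $\tau=0$.

**Means.** Form $G'$ *groups* of $m$ components. A group with origin $o$ has means $o+\tau e_{r+1},\dots,o+\tau e_{r+m}$. We call these $m$ coordinates *controls* and write $e_{(j)}$ for the direction of component $j$.

Place the remaining components at $\lfloor k/2\rfloor$ isolated *sites*, at least one at each. Origins and sites are so far apart that, in the queries below, every point with $\|x_p\|\le B$ is served by a center of its own group or site. Appendix B.1 verifies (CC).

**Cells.** Put $z_\ell=(p-o)_\ell/s_\ell$ for $\ell\le r$. Let the breakpoints $\theta_{\ell i}$ cut $\mathbb R$ into $2^{h_\ell}$ intervals of equal standard Gaussian measure. Products of these intervals form $q$ *cells* in each group. A cell is *even* or *odd* according to the sum of its interval indices, counted from zero.

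Let $F_\sigma$ be the affine function that agrees on cell $\sigma$ with
$$F=\sum_{\ell\le r}2^{h_\ell}\sum_i(z_\ell-\theta_{\ell i})_+ .$$
Put $F_{\rm ev}=\max_{\sigma\text{ even}}F_\sigma$, and put $\Delta=F_\sigma-F_{\rm ev}$ on each odd cell $\sigma$. A *pair* $(\sigma,j)$ is an odd cell together with a component of the same group.

**Lemma 6.1 (Locality and margin).** *Each $\sqrt\gamma F_\sigma$ has slope and value at $o$ of size $\lessapprox1$. If $\sigma$ is odd, then $F_\sigma\le F_{\rm ev}$ outside $\sigma$. If $z$ is standard Gaussian, then $\Pr[\Delta\ge1/(2r)\mid z\in\sigma]\ge1/2$.*

*Proof.* The first claim follows from $4^{h_\ell}\sqrt\gamma\le4s_\ell\le4$ and $|\theta_{\ell i}|\lesssim\sqrt L$.

If $z\notin\sigma$, move one step from $\sigma$ toward $z$ in a coordinate where they differ. This gives an even cell $\sigma'$ with $F_{\sigma'}(z)\ge F_\sigma(z)$.

If $z\in\sigma$, then $F_\sigma-F_{\sigma'}$ is the sum of $2^{h_\ell}|z_\ell-\theta_{\ell i}|$ over the breakpoints separating $\sigma$ from $\sigma'$. The Gaussian density is below $1/2$. So, given the cell, $\min_i2^{h_\ell}|z_\ell-\theta_{\ell i}|<1/(2r)$ has probability at most $1/(2r)$. Take a union bound over $\ell$. ∎

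**Lemma 6.2 (Realizing affine functions).** *Declare $G$ groups active, let $1\le P\lessapprox1$, and put $T=4P^2B^2t$. In each active group choose at most $q$ affine functions $g_i$ that do not involve the last coordinate and whose slopes and values at $o$ have size at most $P$. There is a query $C$ with $\Gamma(C)\lessapprox1$ such that each active point with $\|x_p\|\le B$ satisfies*
$$\Big|d^2(p,C)-\|p-o-Te_d\|^2+t\max_ig_i(p)\Big|\le tB^{-2}|x_{p,d}|.$$
*The costs of inactive points with $\|x_p\|\le B$ do not depend on the $g_i$.*

*Proof.* Write $tg_i(p)=\langle u_i,p-o\rangle+\beta_i$. Use the centers $c_i=o+u_i/2+T_ie_d$, where $T_i=(T^2-\beta_i-\|u_i\|^2/4)^{1/2}$. Then $|T_i-T|\le t/(2B^2)$ and
$$\|p-c_i\|^2=\|p-o-Te_d\|^2-tg_i(p)-2(T_i-T)x_{p,d}.$$
Add one center at each distinct inactive mean. This uses at most $k/4+k/4+k/2$ centers, and $\Gamma(C)\lessapprox1+Gmt^2/k\lesssim1$. ∎

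### 6.2 Sampling error

We compare two independent samples $S,S'$. Suppose that, with probability at least $0.99$, some query has $|\mathsf{cost}(S,C)-\mathsf{cost}(S',C)|\ge2\varepsilon\Gamma(C)$. Then $\Pr[\mathsf{err}(S)<\varepsilon]^2\le0.01$, so $\mathsf{err}(S)\ge\varepsilon$ with probability at least $0.9$.

Put $\epsilon_p=1$ on $S$ and $\epsilon_p=-1$ on $S'$. Sums in this subsection run over both samples.

**Lemma 6.3 (Aligned components).** *Let $k$ and $n/q$ exceed a large constant. Suppose that in each component of the $G$ active groups:*

1. *each cell has probability $1/q$, and $\Delta\ge3/B$ on at least half of each odd cell;*
2. *the controls are independent of $z$, and the controls and the last coordinate have covariance $\preceq\gamma I$.*

*Then $\mathsf{err}(S)\gtrapprox\sqrt{m\gamma/n}$ with probability at least $0.9$.*

*Proof.* There are $W=Gmq/2\asymp km$ active pairs. Given signs $\eta_{\sigma j}$, put $y_\sigma=\tau^{-1}\sum_j\eta_{\sigma j}e_{(j)}$. Let $C_\eta$ be the query of Lemma 6.2 for the functions
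$$\sqrt\gamma F_\sigma\quad(\sigma\text{ even}),\qquad\sqrt\gamma\Big(F_\sigma+\frac{\langle y_\sigma,p-o\rangle-2}B\Big)\quad(\sigma\text{ odd}).$$
Let $\chi(p)=\frac12[(B\Delta-1)_+-(B\Delta-3)_+]\in[0,1]$ on odd cells, and $\chi=0$ on even cells. Since $\langle y_\sigma,p-o\rangle=\eta_{\sigma j}+\langle y_\sigma,x_p\rangle$, locality gives, for active points with $\|x_p\|\le B$,
$$d^2(p,C_{-\eta})-d^2(p,C_\eta)=\frac{2t\sqrt\gamma}B\big(\eta_{\sigma j}\chi(p)+e_\eta(p)\big),\qquad|e_\eta(p)|\le\max_\sigma|\langle y_\sigma,x_p\rangle|+\frac{|x_{p,d}|}{B\sqrt\gamma}.$$

*Main term.* Let $Z_{\sigma j}$ be the sum of $\epsilon_p\chi(p)$ over the pair $(\sigma,j)$. It is a sum of $N$ independent symmetric terms in $[-1,1]$, with total variance $\asymp n/q$. By the Berry–Esseen theorem, $|Z_{\sigma j}|\gtrsim\sqrt{n/q}$ except with probability $1/2000$. Markov's inequality gives $\sum|Z_{\sigma j}|\gtrsim W\sqrt{n/q}$ with probability $0.999$. Choose $\eta_{\sigma j}=\operatorname{sign}Z_{\sigma j}$.

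*Remainder.* This choice of $\eta$ depends only on the labels and on $z$. Given these, $\langle y_\sigma,x_p\rangle$ is centered Gaussian with variance at most $B^{-2}$. So, with probability $0.999$, all points have $\|x_p\|\le B$ and all active points have $|e_\eta(p)|\le1/L$.

For each fixed $\eta$, clip $e_\eta$ to $[-1/L,1/L]$ and set it to zero on inactive points. Its signed sum is centered and has variance $\lesssim Wn/(qL^2)$. By Bernstein's inequality and a union bound over the $2^W$ sign vectors, all these sums are $O(W\sqrt{n/q}/L)$ with probability $0.999$. This is less than half the main term.

Hence one of $C_\eta,C_{-\eta}$ separates the two samples by
$$\gtrapprox\frac{t\sqrt\gamma}N\cdot km\sqrt{n/q}=\sqrt{m\gamma/n}.\qquad∎$$

**Lemma 6.4 (Isolated components).** *If the $k$ means are sufficiently far apart, then $\mathsf{err}(S)\gtrapprox1/\sqrt n$ with probability at least $0.9$.*

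*Proof.* Let $b_j=\sum_{j(p)=j}\epsilon_px_p$, a sum of $n_j$ terms. Let $u_j$ be a unit vector in its direction. The two queries $\{a_j\pm u_j\}_j$ have $\Gamma=2$. With probability $0.999$ each point uses its own center, and then one of these queries separates the samples by at least $\frac2N\sum_j\|b_j\|$.

Given the labels, $b_j/\sqrt{n_j}$ is a centered Gaussian vector $g$ of trace one. Such a vector satisfies $\Pr[\|g\|\le\delta]\le e\,\mathbb Ee^{-\|g\|^2/\delta^2}\le2\delta$. By Markov's inequality, $\sum_j\|b_j\|\gtrsim\sum_j\sqrt{n_j}$ with probability $0.999$.

With the same probability $\max_jn_j\lesssim nL$, and then $\sum_j\sqrt{n_j}\gtrsim N/\sqrt{nL}$. ∎

### 6.3 Choosing the parameters

*Proof of Theorem 1.3(b).* Take $\Sigma$ diagonal. By Lemma 6.4, we may assume that $H_\lambda(N)$ exceeds a large constant times $L$. In particular $k$ is large.

Take the maximizing $h$ and lower it by a constant, so that $q=2^h$ is a small constant fraction of $\min\{k,n\}$ or less. With $\gamma=\gamma_h$, the number $H=\min\{d\gamma,\sqrt{q\gamma}\}$ is still $\gtrsim H_\lambda(N)$ and at least $4L$.

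Let $h_\ell$ count the terms of $\gamma_1,\dots,\gamma_h$ that come from $\lambda_\ell$, breaking ties toward smaller $\ell$. Let $r\le h$ be the last index used. Put
$$s_\ell=\sqrt{\lambda_\ell},\qquad m=\lfloor H/(2\gamma)\rfloor,\qquad G=G'=\lfloor k/(4q)\rfloor.$$
Then $\lambda_\ell\ge16^{h_\ell-1}\gamma$ for $\ell\le r$, and $\lambda_\ell\le\gamma$ for $\ell>r$. Also $m\gamma\ge H/4\ge1$ and $m^2\gamma\le q$, so $m\le q$. Finally $m\le d/2$ and $d\ge4L>2r$. Lemmas 6.1 and 6.3 give $\mathsf{err}(S)\gtrapprox\sqrt{H/n}$. ∎

*Proof of Theorem 1.4.* The ambient dimension is at most $(h_0+2)d_0$. Any $J$ of at most that size splits into at most $h_0+2$ parts of size at most $d_0$. One part $J'$ has $\|\sum_{J'}\Sigma_j\|_{\rm op}\ge\frac13\|\sum_J\Sigma'_j\|_{\rm op}$. So $\mathcal A_\mu\lesssim\mathcal A^*$ by (1), and Lemmas 4.2 and 4.3 give the upper bound.

For the lower bound, Lemma 6.4 lets us assume that $\mathcal A^*$, and hence $k$, exceeds a large constant. Take $J$ and a unit vector $u$ with $|J|\le\min\{d_0,k/\mathcal A^*\}$ and $\sum_{j\in J}u^\top\Sigma_ju\ge\mathcal A^*$. By the harmonic sum bound, there is $m\le|J|$ such that $m$ of these terms are at least $\mathcal A^*/(m\ln(ek))$. Those components form a single group.

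Let $q=2^r\asymp k$ be a small constant fraction of $k$. Use $r$ copies of $u$ as the first $r$ coordinates, and use zero-variance coordinates for the controls and the last coordinate. Put
$$\gamma=\frac{\mathcal A^*}{mh_0\ln(ek)},\qquad h_\ell=1,\qquad s_\ell=\sqrt\gamma.$$
Then $m\le q$ and $m^2\gamma\le q$. The cells are orthants. In each component, $z$ is a standard Gaussian vector times a factor at least one, and such a factor only increases $\Delta$. Lemma 6.3 applies, with $m\gamma\approx\mathcal A^*$. ∎

## 7 Proof of Theorem 1.5: lower bounds for all coresets

Now $L=\ln(eM)$ and $B=L^3$, and still $n=N/k$. Hidden factors may depend on $a$, and $M$ is large because $c_a$ is.

Let $w$ be an $\varepsilon$-coreset of $X$ with at most $N$ points and $\varepsilon\le1$. Extend $w$ by zero and put $\nu_p=w_p-1/M$. A distant center shows $\sum_pw_p\le2$, so $\|\nu\|_1\le3$.

With probability $0.99$, all points have $\|x_p\|^2\lesssim L$ and every component has between $M/(2k)$ and $2M/k$ points. Then $\mathsf{cost}(X,C)\lessapprox\Gamma(C)$, and so
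$$\Big|\sum_p\nu_pd^2(p,C)\Big|\lessapprox\varepsilon\,\Gamma(C)\qquad\text{for all }C.\tag{9}$$

Take $\Sigma$ diagonal. Put $r=\lceil c_0L^2\rceil$ for a large constant $c_0$, and $\gamma=\lambda_r\approx\lambda_1$. Let $q_0$ be the largest power of two not exceeding $\min\{k/4,n\}$, and put $H=\min\{d\gamma,\sqrt{q_0\gamma}\}$. Since $\gamma_h\le\lambda_1$, we have $H_\lambda(N)\lessapprox H$. It suffices to prove $\varepsilon\gtrapprox\sqrt{(1+H)/n}$.

### 7.1 Nearly orthogonal offsets

Suppose first that $n\lambda_1<L^{-2}$, so that $H<1$. Place all means far apart, and let $X_j$ be the data from component $j$. With probability $0.99$, Fact A.3 gives $\|\sum_pb_px_p\|\ge\|b\|/2$ for every $b$ with at most $2n$ nonzero entries. With the same probability, $\|\sum_{X_j}x_p\|\lesssim\sqrt{LM/k}$ for every $j$.

Let $J$ be the set of components with at most $2n$ coreset points, so that $|J|\ge k/2$. Start with centers at the means. For $j\in J$, move the center to $a_j+su_j$, where $\|u_j\|=1$. The sum in (9) changes by
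$$s^2\sum_{j\in J}\nu(X_j)-2s\sum_{j\in J}\Big\langle u_j,\sum_{X_j}\nu_px_p\Big\rangle.$$
Taking $s=\pm1$ shows that both coefficients have size $\lessapprox\varepsilon$. By the first, either $\varepsilon\gtrapprox1$ or $\sum_{j\in J}w(X_j)\ge1/8$. In the latter case, the best choice of the $u_j$ gives
$$\varepsilon\gtrapprox\sum_{j\in J}\frac{w(X_j)}{2\sqrt{2n}}-O\big(\sqrt{kL/M}\big)\gtrsim\frac1{\sqrt n}.$$

### 7.2 Reduction to an oscillating test

From now on $n\gamma\gtrapprox1$. Use the construction of Section 6.1 with
$$(q,m,\tau)=\begin{cases}(q_0,\ \lfloor H/(2\gamma)\rfloor,\ B\sqrt{m\gamma})&\text{if }H\ge4,\\(2,\ 1,\ 0)&\text{if }H<4.\end{cases}$$
Take $h_\ell=1$ for $\ell\le\log_2q$ and $h_\ell=0$ for the other $\ell\le r$. Take $s_\ell=\sqrt{\lambda_\ell}$, $G=\lfloor k/(4q)\rfloor$ and $G'=\lfloor k/(4m)\rfloor$. Put $\Theta=1+\tau^2\approx1+H$. In both cases
$$\tau^2\lessapprox m\gamma,\qquad\Theta\lessapprox m\gamma\,n/q.\tag{10}$$

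Let $v_p$ be the projection of $p-o$ onto the coordinates beyond $r$. By Appendix B.2, the following hold in the groups with probability $0.99$.

* **(G1)** Each coordinate of $z_p$ is $O(\sqrt L)$. Each control coordinate of $x_p$ is $O(\sqrt{\gamma L})$.
* **(G2)** Each pair has at most $2M/(kq)$ points, and at least $M/(4kq)$ points with $\Delta\ge5/B$.
* **(G3)** $\|v_p\|^2\approx\Theta$. Distinct points of a group have $|\langle v_p,v_{p'}\rangle-\tau^2\mathbf 1[j(p)=j(p')]|\lessapprox\sqrt{\Theta\gamma}$.
* **(G4)** $\|\sum_pb_pz_p\|\ge\frac12\sqrt r\,\|b\|$ for every $b$ with at most $2\lceil L\rceil$ nonzero entries.

These events do not involve the coreset. Activate the $G$ groups with the fewest coreset points, and put $E=\varepsilon/(t\sqrt\gamma)$. Sums below run over the data points in odd cells of active groups.

A *test* consists of $\xi\in\mathbb R^r$ and, for each active odd cell $\sigma$, a vector $y_\sigma$ supported on the coordinates beyond $r$. If $\lambda_d=0$, we require $y_\sigma\perp e_d$. The test is *admissible* if
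$$\|\xi\|\le B,\qquad|\langle\xi,z_p\rangle|\le B,\qquad\|y_\sigma\|\le\gamma^{-1/2},\qquad|\langle y_\sigma,v_p\rangle|\le1$$
for each $\sigma$ and every data point $p$ of its group. For $p$ in cell $\sigma$ put
$$A_p=B^2\Delta(p)+\langle\xi,z_p\rangle,\qquad Y_p=\langle y_\sigma,v_p\rangle.$$
Let $\Lambda(A)=1/(1+e^{3B-A})$.

**Lemma 7.1 (Tests obtained from queries).** *For every admissible test, $|s|\le1$, $\beta\ge B+1$ and $\varphi\in\mathbb R$,*
$$\Big|\sum_p\nu_p(A_p+sY_p-\beta)_+\Big|\lessapprox E,\tag{11}$$
$$\Big|\sum_p\nu_p\Lambda(A_p)\cos(A_p+\varphi)\,Y_p\Big|\lessapprox E+M^{-10}.\tag{12}$$

**Lemma 7.2 (Spread of the coreset).** *Either $\varepsilon\gtrapprox\sqrt{\Theta/n}$, or there is a set $T$ of points in active odd cells such that $\nu(T)\gtrsim t^{-2}$, each pair contains $O(n/q)$ points of $T$, and each $p\in T$ has $\nu_p>0$ and $\Delta(p)\ge4/B$.*

*Proof of Theorem 1.5.* Take $T$ from Lemma 7.2. Draw $\xi\sim\mathcal N(0,I_r)$ and an independent uniform angle $\varphi$. For a sufficiently large $P\lessapprox1$, put
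$$y_\sigma=\delta\sum_{p\in T\cap\sigma}\cos(A_p+\varphi)\,v_p,\qquad\delta=\frac t{P\sqrt{\Theta\gamma n}}.$$

*The test is almost always admissible.* Let $h=\lceil L\rceil$ and $b\in\mathbb R^T$. Expand $(\sum_pb_p\cos(A_p+\varphi))^{2h}$ into exponentials $\exp(i\sum_pn_p(A_p+\varphi))$ with integers $n_p$. The terms with all $n_p=0$ sum to the corresponding moment for independent uniform phases, which is at most $O(h)^h\|b\|^{2h}$. By (G4), every other exponential has expectation at most $e^{-r/8}$ in absolute value. Together they contribute at most $M^he^{-r/8}\|b\|^{2h}\le\|b\|^{2h}$.

So the sum has $L^{2h}$ norm $O(\sqrt L\,\|b\|)$. The same holds for vector coefficients, by the triangle inequality in $L^h$ applied to the squared coordinates.

Each cell has $O(mn/q)=O(n/t^2)$ points of $T$. By (G3) and (10), for every $p'$ in its group,
$$\sum_{p\in T\cap\sigma}\|v_p\|^2\lessapprox\frac{\Theta n}{t^2},\qquad\sum_{p\in T\cap\sigma}\langle v_p,v_{p'}\rangle^2\lessapprox\Theta^2+\frac{\tau^4n}q+\frac{\Theta\gamma n}{t^2}\lessapprox\frac{\Theta\gamma n}{t^2}.$$
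Markov's inequality for the $2h$-th moments, Gaussian tails for $\xi$, and a union bound show that the test is admissible except with probability $M^{-20}$.

*The test has large expectation.* Substitute $y_\sigma$ into the sum in (12). Consider a term with $p'\ne p$. By (G4), $\langle\xi,z_{p'}\rangle$ has conditional variance at least $r/4$ given $\langle\xi,z_p\rangle$. Hence
$$\big|\mathbb E\,\Lambda(A_p)\cos(A_p+\varphi)\cos(A_{p'}+\varphi)\big|\le e^{-r/8},$$
and these terms are negligible. For $p\in T$ we have $A_p\ge4B$ with probability at least $1/2$. The diagonal terms therefore contribute
$$\frac\delta2\sum_{p\in T}\nu_p\|v_p\|^2\,\mathbb E\Lambda(A_p)\gtrapprox\frac{\delta\Theta}{t^2}\approx\frac1{t\sqrt\gamma}\sqrt{\frac\Theta n}\ge M^{-1/2}.$$
The sum in (12) never exceeds $M^4$, so inadmissible tests are negligible too. Comparing with (12) gives $\varepsilon=t\sqrt\gamma\,E\gtrapprox\sqrt{\Theta/n}$. ∎

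### 7.3 Proof of Lemma 7.1: from queries to tests

By (G1), $\Delta\le2|z_1|\lesssim\sqrt L$. So $|A_p|\lessapprox1$, and only $\beta\lessapprox1$ matters. Suppose $\lambda_d=0$, so that Lemma 6.2 is exact. Compare the query for the even functions $\sqrt\gamma F_\sigma$ with the query that also has the odd functions
$$\sqrt\gamma\Big(F_\sigma+B^{-2}\big(\langle\xi,z\rangle+s\langle y_\sigma,p-o\rangle-\beta\big)\Big).$$
The term added to $F_\sigma$ is nonpositive on the data. By locality, the two costs differ by $t\sqrt\gamma B^{-2}(A_p+sY_p-\beta)_+$ on odd cells and agree elsewhere. Thus (9) gives (11).

If instead $\Sigma=I_d/d$, then $H\le1$ and $q=2$. The required cost difference has the form $(\langle u,p-o\rangle+\beta')_+$, with $\|u\|\approx1$ and $|\beta'|\lessapprox1$. It is obtained exactly from the local center sets $\{c\}$ and $\{c,c+u/2\}$, where $c=o-(\beta'/\|u\|^2+1/4)u$.

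For (12), put $\psi(A)=\Lambda(A)\cos(A+\varphi)$ and
$$\Psi(A)=\int_{-\infty}^A\psi=\int_{\mathbb R}\psi'(\beta)(A-\beta)_+\,d\beta,\qquad\phi(s)=\sum_p\nu_p\big(\Psi(A_p+sY_p)-\Psi(A_p)\big).$$
The range $\beta<B+1$ contributes $O(e^{-B})$. Since $|\psi'|\le2$, integrating (11) gives $|\phi|\lessapprox E+e^{-B}$ on $[-1,1]$.

The function $\psi$ is analytic and $O(1)$ in the strip $|\operatorname{Im}A|\le2$. So $\phi$ is analytic and $O(1)$ on the disk $|s|\le2$, and its Taylor polynomial of degree $\lceil B\rceil$ approximates it to within $O(2^{-B})$ on $[-1,1]$. Fact A.4 now bounds $\phi'(0)$, which is the sum in (12). ∎

### 7.4 Proof of Lemma 7.2: weight on light pairs

Put $\mathfrak m=Gm/(2k)\asymp t^{-2}$, so that there are $\mathfrak mkq$ active pairs. If $E\gtrapprox\mathfrak m$, then $\varepsilon\gtrapprox\sqrt{m\gamma/q}\gtrapprox\sqrt{\Theta/n}$ by (10). So we may assume that each error term $\lessapprox E$ below is at most $\mathfrak m/1000$. We use tests with $\xi=0$.

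Call a point *deep* if $\Delta\ge4/B$. Subtract (11) at $\beta=4B+1$ from (11) at $\beta=4B$, with $s=0$. Together with (G2), this gives $w(\text{deep})\ge0.24\,\mathfrak m$.

The active groups contain at most $NG/G'\le16\,\mathfrak mN$ coreset points. Call a pair *heavy* if it has more than $16000\,n/q$ of them, and *light* otherwise. At most a $10^{-3}$ fraction of the active pairs are heavy. If $\tau=0$, each active group has at most $N/(G'-G+1)\le8n$ coreset points, so none is heavy.

If $\tau>0$, take $y_\sigma=\frac1{2\tau}\sum_{j:(\sigma,j)\text{ heavy}}\pm e_{(j)}$ with random signs. By (G1) and Hoeffding's inequality, some choice of signs gives $|\langle y_\sigma,x_p\rangle|=O(L/B)\le0.01$ for all $\sigma$ and $p$. This test is admissible. It has $|Y_p|\in[0.49,0.51]$ on heavy pairs and $|Y_p|\le0.01$ on light ones. Put
$$\Xi_p=\tfrac12(A_p+Y_p-2B)_+^2+\tfrac12(A_p-Y_p-2B)_+^2-(A_p-2B)_+^2.$$
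Then $0\le\Xi_p\le Y_p^2$, and $\Xi_p=Y_p^2$ at deep points. Integrating (11) over $\beta\ge2B$ gives $|\sum_p\nu_p\Xi_p|\lessapprox E$. By (G2), $\frac1M\sum_p\Xi_p\le\mathfrak m/1000$. Since $w\ge0$, the deep points of heavy pairs have weight at most $\mathfrak m/100$.

Let $T$ consist of the deep points in light pairs with $\nu_p>0$. These are coreset points, and $\nu(T)\ge0.23\,\mathfrak m-16\,\mathfrak mN/M\ge\mathfrak m/5$. ∎

## A Standard tools

**Fact A.1 (Borell's lemma [Bor74]).** For a log-concave random vector $x$, a seminorm $\|\cdot\|_*$ and $\theta>0$, we have $\Pr[\|x\|_*>\theta(\mathbb E\|x\|_*^2)^{1/2}]\le2e^{-\Omega(\theta)}$.

**Fact A.2 (Maximal inequality).** For a finite set $\mathcal V$ of vectors and independent signs, $\mathbb E\max_{v\in\mathcal V}|\sum_p\epsilon_pv_p|\le\max_{v\in\mathcal V}\|v\|\sqrt{2\ln(2|\mathcal V|)}$.

**Fact A.3 (Sparse combinations).** Let $x_1,\dots,x_M\sim\mathcal N(0,\Sigma)$ be independent, with $\operatorname{tr}\Sigma=1$. With probability at least $1-1/M$, every unit vector $b$ with at most $s$ nonzero entries satisfies
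$$\Big|\,\Big\|\sum_pb_px_p\Big\|-1\Big|\lesssim\sqrt{\|\Sigma\|_{\rm op}\,s\ln(eM)}.$$
This follows from Bernstein's inequality for $\|\sum_pb_px_p\|^2$ and a $\frac14$-net on each support, as in [Ver18, Section 4.6].

**Fact A.4 (Bernstein's polynomial inequality).** A polynomial $\phi$ of degree $D$ satisfies $|\phi'(0)|\le D\max_{[-1,1]}|\phi|$.

## B Missing proofs in the main part

### B.1 The hard instances satisfy (CC)

Each instance in Sections 6 and 7 has at least $k/3$ isolated sites. Assign each center of a query to its nearest site. At least half of the sites receive at most six centers, and all other centers are far from such a site.

Take a component at such a site, and use its eigenbasis. In coordinate $\ell$, a point is at distance at least $0.1\sqrt{\lambda_\ell}$ from all assigned centers with probability at least $1/2$. Summing over coordinates bounds its squared distance to those centers from below by a random variable in $[0,0.01]$ with mean at least $0.005$. For sufficiently distant sites the component therefore costs at least $0.004$. Hence $\mathsf{cost}(\mu,C)\gtrsim1=V$.

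### B.2 The events (G1)–(G4)

Gaussian tail bounds give (G1). Lemma 6.1 and Chernoff's inequality give (G2), because $5/B\le1/(2r)$ and $M/(kq)\ge M/(2N)$ exceeds a large multiple of $L$. Fact A.3, applied to $z_p/\sqrt r$, gives (G4).

For (G3), the deviation of $\langle v_p,v_{p'}\rangle$ from $\tau^2\mathbf 1[j(p)=j(p')]$ has three terms. Two are $\tau$ times a control coordinate. The third is, conditionally on $x_{p'}$, centered Gaussian with variance at most $\gamma\|x_{p'}\|^2$. This gives the inner product bound.

The upper bound on $\|v_p\|$ follows from $\|x_p\|^2\lesssim L$. So does the lower bound when $\tau>0$, since then $\tau\ge B$.

When $\tau=0$, put $\lambda'_\ell=\min\{\lambda_\ell,\lambda_{2r}\}$ for $\ell>r$. The hypothesis on the spectrum gives $\sum_{\ell>r}\lambda'_\ell\gtrapprox1$. Moreover $\sum_{\ell>r}\lambda'_\ell\ge r\max_\ell\lambda'_\ell$. By the lower tail bound for weighted chi-square sums, $\|v_p\|^2\ge\frac12\sum_{\ell>r}\lambda'_\ell$ except with probability $e^{-r/16}$. A union bound over $p$ completes the proof.
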